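# On Focal Loss for Self-Training: A Sharp Threshold for Classification-Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The focal loss is classification-calibrated: minimizing it on real labels gives the Bayes-optimal classifier. We ask whether this remains true when only a fraction $\alpha$ of the labels is real and the rest come from the previous classifier. For the cross-entropy loss, any $\alpha>0$ eventually corrects every mistake of the first teacher. We first prove that the focal loss has a sharp positive threshold $\alpha_c^\gamma$, which is about $20\%$ for the usual choice $\gamma=2$ and tends to $100\%$ as $\gamma\to\infty$. At or above the threshold, the excess risk summed over all generations is at most $(1-\alpha)/\alpha$ for any number of classes. Below it, a wrong prediction can be stable forever. We next prove that self-training always converges. Without real labels, almost every teacher leads to the uniform distribution on its top $k$ classes. Given enough classes, the possible values of $1/k$ are exactly those in the "ambiguous region" between overconfidence and underconfidence, so that $4\le k\le 9$ for $\gamma=2$. Finally, we treat finite samples and give a modification of the loss that removes the threshold.

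## 1 Introduction

Guarantees for a loss function usually assume that the labels come from the true distribution. Many classifiers, however, are trained partly on the outputs of their predecessors. This happens by design in bootstrapping and self-distillation (Reed et al., 2015; Furlanello et al., 2018), and by accident when model outputs enter later datasets (Taori and Hashimoto, 2023; Shumailov et al., 2024). For likelihood training of parametric models, a large enough share of real data gives local stability (Bertrand et al., 2024). For exact population minimization of the cross-entropy loss, any positive share gives convergence to the truth (see, e.g., Hardt, 2026).

The focal loss (Lin et al., 2017) looks well suited to such a loop, because it down-weights confident predictions. It has indeed been observed to delay model collapse (Zibakhsh Shabgahi et al., 2025). Its theory, however, covers a single round of training. Charoenphakdee et al. (2021) proved that it is classification-calibrated but not strictly proper, and found the map $\Psi^\gamma$ that recovers the class-posterior probability. Komisarenko and Kull (2024) related this map to proper losses and temperature scaling. Shah et al. (2026) showed that one round can suppress very small probabilities. They also iterated the minimization numerically, without real labels, and asked whether it converges. To our knowledge, it has not been asked whether classification-calibration itself survives the loop.

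This paper answers both questions for finitely many classes.

- In Sec. 3, we find the exact fraction of real labels that the focal loss needs to remain classification-calibrated (Thm. 2).
- In Sec. 4, we prove that self-training always converges (Thm. 4), and we identify the limit when there are no real labels (Thm. 6).
- In Sec. 5, we consider $n$ labels per round. Without real labels, the tail disappears in $O(\log n)$ rounds, while the top classes survive for exponentially many rounds (Thm. 8).
- In Sec. 6, we modify the loss at small scores so that any positive fraction of real labels suffices (Prop. 9).

## 2 Preliminaries

In this section, we recall what we need about the focal loss and define self-training.

### 2.1 Focal loss

Let $\Delta^K$ be the probability simplex on $K\ge2$ classes. We fix an input and write $\eta\in\Delta^K$ for its true class-posterior probability. Fix $\gamma>0$ and let $\psi(v)=-(1-v)^\gamma\log v$. If labels follow $p\in\Delta^K$, the pointwise focal risk of a score vector $q\in\Delta^K$ is $\sum_i p_i\psi(q_i)$. Dropping the superscript $\gamma$, define

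$$
\varphi(v)=-v\psi'(v)=(1-v)^\gamma-\gamma(1-v)^{\gamma-1}v\log v,\qquad h(v)=\frac{v}{\varphi(v)},
$$

$$
Z(q)=\sum_l h(q_l),\qquad \Psi_i(q)=\frac{h(q_i)}{Z(q)},
$$

with $\Psi(q)=q$ for one-hot $q$. We use three known facts (Charoenphakdee et al., 2021, Thm. 11 and Lems. 13, 14; for bijectivity see also Komisarenko and Kull, 2024).

- **(F1)** There are $0<\tau_{\rm oc}<\tau_{\rm uc}<1/2$ such that $\varphi'>0$ on $(0,\tau_{\rm oc})$, $\varphi'<0$ on $(\tau_{\rm oc},1)$, and $\varphi(0)=\varphi(\tau_{\rm uc})=1$.
- **(F2)** $h'>0$ on $(0,1)$.
- **(F3)** $\Psi$ is a bijection of $\Delta^K$, and $T(p):=\Psi^{-1}(p)$ is the unique focal risk minimizer.

The function $h$ is $C^1$ on $[0,1)$, with $h'(0)=1$ and $h(v)\to\infty$ as $v\to1$. Hence $\Psi$ and $T$ are continuous. Both preserve the support of a vector and the order of its entries.

Charoenphakdee et al. call $(\tau_{\rm oc},\tau_{\rm uc})$ the *ambiguous region*. When the top score lies there, their criterion does not decide whether the minimizer is overconfident or underconfident.

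### 2.2 Self-training

Start from an arbitrary teacher $q^0\in\Delta^K$. In each round, a label is real with probability $\alpha$ and is otherwise drawn from the current classifier. The next classifier is the risk minimizer:

$$
q^{t+1}=G(q^t):=T\big(\alpha\eta+(1-\alpha)q^t\big).\tag{1}
$$

The same recursion describes self-distillation with weight $1-\alpha$ on the soft labels. Let $y_t\in\arg\max_y q^t_y$ be the prediction and let $\mathcal E_t=\max_y\eta_y-\eta_{y_t}$. The average of $\mathcal E_t$ over inputs is the excess classification risk of generation $t$.

**Definition 1 ($\alpha$-calibrated loss).** A loss is *$\alpha$-calibrated* if, for all $K$, $\eta$ and $q^0$, self-training with that loss satisfies $\arg\max_y q^t_y\subseteq\arg\max_y\eta_y$ for all large $t$.

For $\alpha=1$, this is classification-calibration in the sense used by Charoenphakdee et al. (2021). The cross-entropy loss is $\alpha$-calibrated for every $\alpha>0$, since it gives $q^t=\eta+(1-\alpha)^t(q^0-\eta)$.

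## 3 Focal loss needs a positive fraction of real labels

In this section, we determine exactly when the focal loss is $\alpha$-calibrated. Define

$$
\rho=\min_{0\le v\le\tau_{\rm uc}}\frac{h'(v)}{1-2v+2h(v)},\qquad \alpha_c^\gamma=1-\rho .\tag{2}
$$

Our main theorem follows (see Appx. A.6 for the proof).

**Theorem 2.** *Let $\gamma>0$ and $0<\alpha\le1$. The focal loss is $\alpha$-calibrated if and only if $\alpha\ge\alpha_c^\gamma$. More precisely:*

1. *If $\alpha\ge\alpha_c^\gamma$, then $\sum_{t\ge1}\mathcal E_t\le(1-\alpha)/\alpha$ for all $K$, $\eta$ and $q^0$.*
2. *If $\alpha<\alpha_c^\gamma$, then for every large $K$ there are nonempty open sets $O,U\subset\Delta^K$ with the following property. For all $\eta\in O$ and $q^0\in U$, class $2$ is the unique Bayes class, but every generation predicts class $1$.*
3. *We have $0<\alpha_c^\gamma<1$. Moreover, $\alpha_c^\gamma\to0$ as $\gamma\to0$, and $\alpha_c^\gamma\to1$ as $\gamma\to\infty$.*

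Thus **unlimited fresh data and exact optimization may never correct a mistake of the teacher**. Since $O$ and $U$ are open, the failure is not caused by ties.

The constant $\rho$ also has a meaning for a single round (see Appx. A.5 for the proof).

**Proposition 3.** *For all $K$, $q\in\Delta^K$, $i\in\arg\max_y q_y$ and $j$,*

$$
\Psi_i(q)-\Psi_j(q)\ge\rho\,(q_i-q_j).
$$

*No larger constant works for all $K$.*

Although the focal loss is usually thought of as flattening its target, it can widen the lead of the top class by a factor of up to $1/\rho$. Mixing in real labels multiplies the inherited lead by $1-\alpha$. The threshold is the point where these two effects balance. The harder half of Thm. 2 shows that every $\alpha$ below this point admits a *stable* wrong fixed point.

## 4 On the limit of self-training with focal loss

In this section, we prove that the recursion converges and then describe its limit.

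### 4.1 Self-training always converges

The map $G$ may have many fixed points, but its orbits cannot oscillate (see Appx. A.7 for the proof).

**Theorem 4.** *For all $\gamma>0$, $\alpha\in[0,1]$, $K$, $\eta$ and $q^0$, the sequence $q^t$ converges to a fixed point of $G$.*

The case $\alpha=0$ answers the question of Shah et al. (2026, Remark 4) for finite alphabets. Convergence also lets us locate the inputs that are at risk below the threshold (see Appx. A.7).

**Corollary 5.** *Let $\kappa=\max_{0\le v\le\tau_{\rm oc}}\big(h(v)/h'(v)-v\big)$. If $\alpha\max_y\eta_y>(1-\alpha)\kappa$, then $\mathcal E_t=0$ for all large $t$, whatever the teacher.*

### 4.2 Ambiguous region determines how many classes survive

Let $u_k=(1/k,\dots,1/k,0,\dots,0)$ and

$$
\mathcal K^\gamma=\{k\in\mathbb N:\ \tau_{\rm oc}<1/k<\tau_{\rm uc}\}.
$$

The next theorem describes the limit without real labels (see Appx. A.8 for the proof).

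**Theorem 6.** *Let $\alpha=0$, and consider teachers with $q^0_1>\dots>q^0_K>0$.*

1. *If $K\le1/\tau_{\rm uc}$, then $q^t\to u_K$.*
2. *If $K>1/\tau_{\rm uc}$, then for Lebesgue-almost every teacher, $q^t\to u_k$ for some $k\in\mathcal K^\gamma$. Each $k\in\mathcal K^\gamma$ with $k\le K$ occurs for a nonempty open set of teachers.*
3. *Every remaining teacher converges to a fixed point $z_k=(b,\dots,b,a,0,\dots,0)$ with $k$ copies of $b$ and $0<a<b$. For $k<K$, such a fixed point exists if and only if $(k+1)\tau_{\rm oc}<1<k\tau_{\rm uc}$, and it is then unique.*

In particular, **fewer than $1/\tau_{\rm oc}$ classes survive, however large $K$ is**. Repeated focal training acts as top-$k$ truncation followed by complete flattening. The points $z_k$ also show that the focal risk minimizer can equal a posterior that is not uniform on its support. They are exceptions to the "only if" part of Corollary 1(3) in Shah et al. (2026).

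Since the limits $u_k$ are stable, a few real labels do not help even when they are noiseless (see Appx. A.8).

**Corollary 7.** *Suppose that $K>k$ for some $k\in\mathcal K^\gamma$, and let $\eta$ be one-hot. There are $\alpha_0>0$ and a nonempty open set of teachers such that $\mathcal E_t=1$ for all $t$ whenever $\alpha\le\alpha_0$.*

### 4.3 Numerical illustration

The following values are rounded evaluations of the formulas above. No proof depends on them.

| $\gamma$ | $\tau_{\rm oc}$ | $\tau_{\rm uc}$ | Surviving classes $\mathcal K^\gamma$ | Threshold $\alpha_c^\gamma$ |
|---|---|---|---|---|
| 1 | $e^{-2}$ | $e^{-1}$ | $3,\dots,7$ | 0.128 |
| 2 | 0.104 | 0.298 | $4,\dots,9$ | 0.202 |
| 3 | 0.085 | 0.253 | $4,\dots,11$ | 0.252 |
| 5 | 0.064 | 0.197 | $6,\dots,15$ | 0.317 |

Two examples with $\gamma=2$ can be checked by hand. In both, classes $2,\dots,K$ have equal scores. This is preserved by $G$, and on such vectors $\Psi_1$ increases with $q_1$.

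- Let $K=100$, $\alpha=0.1$ and $\eta=(0,1/99,\dots,1/99)$. At $q_1=0.1$ we have $\Psi_1\approx0.0882<0.09=(1-\alpha)q_1$. So $q^0_1\ge0.1$ implies $q^t_1\ge0.1$ for all $t$, and a class that never occurs is predicted forever.
- Let $K=10$, $\alpha=0.002$ and $\eta=(1,0,\dots,0)$. At $q_1=0.03$ we have $\Psi_1\approx0.03202>0.03194=\alpha+(1-\alpha)q_1$. So $q^0_1\le0.03$ implies $q_1^t\le0.03$ for all $t$, and the only class that occurs is never predicted.

## 5 Self-training with finitely many labels

In this section, round $t$ draws $n$ independent labels from $\alpha\eta+(1-\alpha)\hat q^t$, where $\hat q^0=q^0$. Let $\hat p^t$ be their empirical distribution. The empirical risk minimizer is $\hat q^{t+1}=T(\hat p^t)$, and $\mathcal E_t$ now refers to $\hat q^t$. The proof of the next theorem is in Appx. A.9.

**Theorem 8.**

1. *If $\alpha\ge\alpha_c^\gamma$, then for all $K$, $\eta$, $q^0$ and $L\ge1$,*
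$$\frac1L\sum_{t=1}^L\mathbb E\,\mathcal E_t\le\frac{1-\alpha}{\alpha L}+\frac1\alpha\sqrt{\frac2n}.$$
2. *In the setting of Thm. 2, Item 2, there is $c>0$ such that, with probability at least $1-2Ke^{-cn}$, every generation $t\le e^{cn}$ predicts the wrong class.*
3. *Let $\alpha=0$, and suppose that the population sequence tends to $u_k$ with $k\in\mathcal K^\gamma$. There are $c,C>0$ such that, with probability tending to one as $n\to\infty$, the support of $\hat q^t$ is exactly $\{1,\dots,k\}$ for all $C\log n\le t\le e^{cn}$.*

With the cross-entropy loss and $\alpha=0$, the process is the neutral Wright–Fisher chain. For a fixed teacher, both the loss of a class and the collapse to one class then occur on the time scale $n$ (cf. Seddik et al., 2024; Suresh et al., 2024). The focal loss separates these two events: the tail is lost exponentially sooner, and total collapse comes exponentially later.

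## 6 Restoring classification-calibration

In this section, we remove the threshold and discuss the scope of our results.

### 6.1 Proposed modification

If the teacher's output is passed through $\Psi$ before it is used as a label, then $\Psi(q^t)$ follows the cross-entropy recursion. This requires control over how labels are produced. Alternatively, one can change the loss at scores below $\tau_{\rm oc}$ (see Appx. A.10 for the proof).

**Proposition 9.** *Let $\tilde\psi(v)=\psi(v)$ for $v\ge\tau_{\rm oc}$, and $\tilde\psi(v)=\psi(\tau_{\rm oc})+\varphi(\tau_{\rm oc})\log(\tau_{\rm oc}/v)$ for $v<\tau_{\rm oc}$. Self-training with $\tilde\psi$ satisfies $\sum_{t\ge1}\mathcal E_t\le(1-\alpha)/\alpha$ for every $\alpha\in(0,1]$.*

The modified loss down-weights easy examples exactly as the focal loss does.

### 6.2 Discussion

Like classification-calibration itself, our results concern unrestricted risk minimizers. We make no claim about a particular network or optimizer.

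The threshold is also a worst-case quantity. For $\gamma=2$ we have $\kappa\approx0.0038$. By Cor. 5, permanent mistakes then require $\max_y\eta_y\le0.035$ at $\alpha=0.1$, and $\max_y\eta_y\le0.38$ at $\alpha=0.01$. Near the threshold, only inputs with many plausible labels are at risk. As $\alpha$ decreases, the risk reaches even noiseless inputs (Cor. 7).

## 7 Conclusions

The focal loss remains classification-calibrated under self-training exactly when the fraction of real labels is at least $\alpha_c^\gamma$. The recursion always converges, and without real labels the ambiguous region determines how many classes survive. The threshold is caused by the increasing part of $\varphi$, and flattening that part removes it.

## A Proofs

Throughout, we extend $h$ by $h(v)=v$ for $v<0$, so that it is $C^1$ near $0$.

**Proof index:**

- A.1–A.2: two properties of $h$ and $\varphi$ (Lems. 10, 11)
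- A.3: pairs of competing scores (Lem. 12)
- A.4: stability of fixed points (Lem. 13)
- A.5–A.6: the threshold (Prop. 3, Thm. 2)
- A.7–A.8: convergence and limits (Thm. 4, Cor. 5, Thm. 6, Cor. 7)
- A.9–A.10: finite samples and the modified loss (Thm. 8, Prop. 9)

### A.1 Lem. 10: $h'$ is strictly convex

We will use the representation

$$
\varphi(v)=(1-v)^\gamma\big(1+\gamma\omega(v)\big),\qquad
\omega(v)=\frac{-v\log v}{1-v}=\int_0^\infty\frac{v\,ds}{(v+s)(1+s)}.\tag{3}
$$

**Lemma 10.** *$h'''>0$ on $(0,1)$.*

*Proof.* Let $\nu=\delta_0+\gamma\,ds/(1+s)$ on $[0,\infty)$, and let $m_j(v)=\int(v+s)^{-j}d\nu(s)$. By (3), $h=Ew$ with $E=(1-v)^{-\gamma}$ and $w=1/m_1$. Since $m_j'=-jm_{j+1}$,

$$
w'=\frac{m_2}{m_1^2}>0,\qquad 2w'w'''-3(w'')^2=\frac{12(m_2m_4-m_3^2)}{m_1^4}\ge0,
$$

where the last step is Cauchy–Schwarz. (This is the classical nonnegativity of the Schwarzian derivative of a Pick function.) Put $\beta=E'/E>0$. As $E''/E>\beta^2$ and $E'''>0$,

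$$
\frac{h'''}{E}>w'''+3\beta w''+3\beta^2w'\ge\frac{3}{2w'}\Big[(w''+\beta w')^2+(\beta w')^2\Big]>0.\qquad\blacksquare
$$

### A.2 Lem. 11: Comparing the two slopes of $\varphi$

Let $g=\log\varphi$. For $a\in(0,\tau_{\rm oc})$, let $\sigma(a)\in(\tau_{\rm oc},\tau_{\rm uc})$ be the other point with $\varphi(\sigma(a))=\varphi(a)$.

**Lemma 11.** *We have $|g'(\sigma(a))|<2g'(a)$. Consequently, for $k\ge2$, the function $a+k\sigma(a)$ decreases strictly from $k\tau_{\rm uc}$ to $(k+1)\tau_{\rm oc}$ on $(0,\tau_{\rm oc})$.*

*Proof.* By (3), $\omega$ is increasing, and $\omega'$ and $-\omega''$ are positive and decreasing. In

$$
-g''=\frac{\gamma}{(1-v)^2}+\frac{-\gamma\omega''}{1+\gamma\omega}+\Big(\frac{\gamma\omega'}{1+\gamma\omega}\Big)^2,
$$

the last two terms are therefore positive and decreasing. The first term varies by a factor less than $4$ on $(0,1/2)$. Hence $-g''(b)<-4g''(a)$ for $0<a<b<1/2$.

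Let $\Gamma(a)=4g'(a)^2-g'(\sigma(a))^2$. Since $\sigma'(a)=g'(a)/g'(\sigma(a))$,

$$
\Gamma'(a)=2g'(a)\big(4g''(a)-g''(\sigma(a))\big)<0 .
$$

Also $\Gamma(a)\to0$ as $a\uparrow\tau_{\rm oc}$. Thus $\Gamma>0$, which gives the first claim and $\sigma'<-1/2$. The second claim follows. $\blacksquare$

### A.3 Lem. 12: Pairs of competing scores

Let $d(v)=v-h(v)$. Then $d\ge0$ on $[0,\tau_{\rm uc}]$ and $d(0)=d'(0)=d(\tau_{\rm uc})=0$. By Lem. 10, $d'$ is concave. On the triangle $\mathcal T=\{0\le a\le b\le\tau_{\rm uc}\}$, define

$$
Z_0=1-d(a)-d(b)\in(0,1],\qquad D=\frac{d(b)-d(a)}{b-a},\qquad \Lambda=\frac{1-D}{Z_0},
$$

with $D=d'(a)$ when $a=b$. The function $\Lambda$ is continuous and positive, and its minimum on the diagonal is $\rho$. For $r\in(0,1)$, put

$$
N_r(a,b)=h(b)-h(a)-r(b-a)Z_0=(b-a)Z_0\,(\Lambda-r).
$$

**Lemma 12.**

1. *$\min_{\mathcal T}\Lambda=\rho\in(0,1)$.*
2. *For every $r\in(\rho,1)$, there are $0<a<b<\tau_{\rm uc}$ at which $N_r=0$ and $\partial_aN_r<0<\partial_bN_r$.*

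*Proof.* If $a<b=\tau_{\rm uc}$, then $D\le0$ and so $\Lambda\ge1$. On the other hand,

$$
\Lambda(0,b)=\frac1{b+(1-b)\varphi(b)}<1\qquad(0<b<\tau_{\rm uc}).\tag{4}
$$

Consider a point with $a<b$ and $\Lambda=r<1$, and put $\epsilon=r(b-a)\in(0,1)$. At this point $D=1-rZ_0>0$, and

$$
\partial_aN_r=(1+\epsilon)d'(a)-D,\qquad \partial_bN_r=D-(1-\epsilon)d'(b).\tag{5}
$$

We claim that at such a point

$$
\partial_aN_r\ge0\ \text{ and }\ \partial_bN_r\le0\ \text{ cannot both hold.}\tag{6}
$$

Indeed, together they give $\frac12(d'(a)+d'(b))\ge D/(1-\epsilon^2)>D$. This is impossible, because $D$ is the mean of the concave function $d'$ on $[a,b]$.

**Item 1.** Let $r=\min_{\mathcal T}\Lambda$, which lies in $(0,1)$ by (4). Suppose that a minimizer has $a<b$. It also minimizes $N_r$ on $\mathcal T$, and we may increase $a$ or decrease $b$ within $\mathcal T$. Hence $\partial_aN_r\ge0\ge\partial_bN_r$, contradicting (6). So the minimum is attained on the diagonal.

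**Item 2.** Choose $(a,b)$ maximizing $b-a$ on the compact set $\{N_r\le0\}\cap\mathcal T$. Since $r>\rho$, we have $a<b$. Since $r<1$, we have $b<\tau_{\rm uc}$.

On the segment $\{(a',b')\in\mathcal T: b'-a'=b-a\}$ we have $N_r\ge0$. Indeed, a point with $N_r<0$ has $b'<\tau_{\rm uc}$, and increasing $b'$ would contradict maximality. Therefore $N_r(a,b)=0$ and $\partial_aN_r+\partial_bN_r\ge0$, with equality if $a>0$. By (6), $\partial_bN_r>0$.

If $a>0$, it follows that $\partial_aN_r<0$, and we are done. If $a=0$, then $\partial_aN_r=-D<0$ by (5). The implicit function theorem then gives a nearby zero of $N_r$ with $a>0$ and the same strict signs. $\blacksquare$

### A.4 Lem. 13: Stability of fixed points

Call a relatively open set $U\subset\Delta^K$ a *trap with tolerance $\delta>0$* if

$$
q'\in U,\quad p\in\Delta^K,\quad \|p-\alpha\eta-(1-\alpha)q'\|_\infty\le\delta\quad\Longrightarrow\quad T(p)\in U .
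$$

**Lemma 13.** *Let $r=1-\alpha>0$. Let $q$ be a fixed point of $G$ with support $I$, where $|I|\ge2$, and assume that $|I|=K$ or $\alpha=0$. On $V=\{x\in\mathbb R^I:\sum_ix_i=0\}$, define*

$$
H(x)=\sum_{i\in I}\frac{h'(q_i)-rZ(q)}{h(q_i)}\,x_i^2 .
$$

1. *Suppose that $H$ is positive definite, and that $Z(q)<1$ in case $|I|<K$. Then $q$ lies in arbitrarily small traps, all of whose orbits converge to $q$.*
2. *If $\alpha=0$ and $H$ takes a negative value, then the teachers whose orbits converge to $q$ form a null set.*

*Proof.* The map $\Psi$ is $C^1$ near $q$ on the hyperplane $\sum_iq_i=1$. Let $A$ be its derivative at $q$. For $j\notin I$ we have $(Ax)_j=x_j/Z(q)$, so $V$ is invariant under $A$. For $x\in V$ and $i\in I$,

$$
\frac{(Ax)_i}{\Psi_i(q)}=\frac{h'(q_i)}{h(q_i)}x_i-(\text{a term independent of } i).
$$

Define two inner products on $V$:

$$
P(x,y)=\sum_{i\in I}\frac{h'(q_i)}{h(q_i)}x_iy_i,\qquad P_0(x,y)=\sum_{i\in I}\frac{rZ(q)}{h(q_i)}x_iy_i .
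$$

Then $P_0(Ax,y)=rP(x,y)$ on $V$. Thus $A$ is invertible, and $G$ extends to a local $C^1$ diffeomorphism with derivative $J=rA^{-1}$ at $q$.

On $V$ we have $P(Jx,y)=P_0(x,y)$. So the eigenvalues of $J|_V$ are positive, and the largest is $\max_{x\ne0}P_0(x,x)/P(x,x)$. Note that $H(x)=P(x,x)-P_0(x,x)$. If $|I|<K$, the remaining eigenvalues of $J$ equal $Z(q)$.

**Item 1.** The spectral radius of $J$ is below $1$. In a suitable norm, $\|G(q')-q\|\le\theta\|q'-q\|$ near $q$, with $\theta<1$. Since $T$ is uniformly continuous, every small open ball around $q$, intersected with $\Delta^K$, is a trap.

**Item 2.** We argue as in Lee et al. (2016), using the center-stable manifold theorem (Shub, 1987, Thm. III.7). Suppose that the derivative of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus above $1$. The theorem implies that the points whose forward orbits stay near the fixed point lie in a Lipschitz graph $W$ of positive codimension.

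Here $J$ has such an eigenvalue. A teacher with full support that converges to $q$ therefore lies in $\bigcup_t\Psi^t(W\cap\operatorname{int}\Delta^K)$. This set is null because $\Psi$ is smooth in the interior. $\blacksquare$

### A.5 Proof of Prop. 3: How much the lead can grow

The claim is trivial if $i=j$ or $q$ is one-hot. Otherwise write $b=q_i$ and $a=q_j$.

**Case 1: $b\le\tau_{\rm uc}$.** Every $d(q_l)$ is nonnegative, so $Z(q)=1-\sum_ld(q_l)\le Z_0(a,b)$. By Lem. 12,

$$
\Psi_i(q)-\Psi_j(q)\ge\Lambda(a,b)(b-a)\ge\rho(b-a).
$$

**Case 2: $b>\tau_{\rm uc}$.** By (F1), $\varphi(q_l)\ge\varphi(b)$ for all $l$. Hence $Z(q)\le1/\varphi(b)$ and $h(b)-h(a)\ge(b-a)/\varphi(b)$. This gives $\Psi_i(q)-\Psi_j(q)\ge b-a$.

For sharpness, take $a<b$ in $\mathcal T$ and let

$$
q^{(K)}=\Big(b,\ a,\ \frac m{K-2},\dots,\frac m{K-2}\Big),\qquad m=1-a-b>0.\tag{7}
$$

Since $h'(0)=1$, we have $Z(q^{(K)})\to Z_0(a,b)$ as $K\to\infty$. So $(\Psi_1-\Psi_2)/(b-a)\to\Lambda(a,b)$, which can be arbitrarily close to $\rho$. $\blacksquare$

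### A.6 Proof of Thm. 2: The threshold

**Item 1.** Fix a Bayes class $y^*$ and let $M_t=\max_yq^t_y-q^t_{y^*}\in[0,1]$. Put $i=y_{t+1}$. By $1-\alpha\le\rho$, Prop. 3 and (1),

$$
\begin{aligned}
(1-\alpha)M_{t+1}&\le\Psi_i(q^{t+1})-\Psi_{y^*}(q^{t+1})\\
&=(1-\alpha)(q^t_i-q^t_{y^*})-\alpha\mathcal E_{t+1}\\
&\le(1-\alpha)M_t-\alpha\mathcal E_{t+1}.
\end{aligned}\tag{8}
$$

Summing over $t$ gives the bound for any tie-breaking. Since $\mathcal E_t$ takes finitely many values, it is eventually zero.

**Item 2.** Let $r=1-\alpha\in(\rho,1)$, and take $(a,b)$ from Lem. 12, Item 2. Put $\epsilon=r(b-a)$ and $m=1-a-b$. We will make (7) a stable fixed point.

*Step 1: positivity.* We claim that

$$
h(b)-rZ_0b>0,\qquad h(a)-rZ_0a>0,\qquad 1-rZ_0>0.\tag{9}
$$

The third quantity is $D>0$. Since $N_r=0$, the first two both equal $Da-d(a)$. By (5), $d'(a)<D/(1+\epsilon)<D$. Also, $d'$ takes the value $D$ somewhere in $(a,b)$. Concavity then forces $d'<D$ on $[0,a]$, so $d(a)<Da$.

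*Step 2: stability.* We claim that the form

$$
Q(x_1,x_2)=\frac{h'(b)-rZ_0}{h(b)}x_1^2+\frac{h'(a)-rZ_0}{h(a)}x_2^2+\frac{1-rZ_0}{m}(x_1+x_2)^2
$$

is positive definite. We have $h'-rZ_0=D-d'$. The signs of the derivatives in (5) give

$$
D-d'(b)>-\frac{D\epsilon}{1-\epsilon},\qquad D-d'(a)>\frac{D\epsilon}{1+\epsilon}.
$$

Put $s_a=(1+\epsilon)h(a)/\epsilon$ and $s_b=(1-\epsilon)h(b)/\epsilon$. The equation $N_r=0$ reads $h(b)-h(a)=\epsilon\,(m+h(a)+h(b))$, that is, $s_b=s_a+m$. For $(x_1,x_2)\ne0$, Cauchy–Schwarz now gives

$$
\frac{Q(x_1,x_2)}D>-\frac{x_1^2}{s_a+m}+\frac{x_2^2}{s_a}+\frac{(x_1+x_2)^2}{m}\ge0 .
$$

*Step 3: construction.* Decrease $b$ slightly. Since $\partial_bN_r>0$, we obtain $N_r(a,b)<0$, while $a<b$, (9) and the positive definiteness of $Q$ persist. Take $q=q^{(K)}$ from (7) and define

$$
\eta=\big(\Psi(q)-rq\big)/\alpha .
$$

The entries of $\eta$ sum to one. As $K\to\infty$,

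$$
\alpha\eta_1\to\frac{h(b)-rZ_0b}{Z_0},\qquad
\alpha\eta_2\to\frac{h(a)-rZ_0a}{Z_0},\qquad
(K-2)\,\alpha\eta_3\to\frac{m(1-rZ_0)}{Z_0}.
$$

These limits are positive by (9), and the first minus the second is $N_r/Z_0<0$. Hence, for large $K$, $\eta$ is a probability vector whose unique largest entry is $\eta_2$. By construction, $q$ is a fixed point of $G$, and its unique largest entry is $q_1$.

Write $H(x)=\sum_iH_ix_i^2$ for the form in Lem. 13. For large $K$ we have $H_3=\dots=H_K>0$. Thus, on $V$,

$$
H(x)\ge H_1x_1^2+H_2x_2^2+\frac{H_3}{K-2}(x_1+x_2)^2 .
$$

The coefficients on the right converge to those of $Q$. So for large $K$, $H(x)>0$ whenever $(x_1,x_2)\neq0$. If $x_1=x_2=0$ and $x\ne0$, then $H(x)>0$ as well.

By Lem. 13, $q$ lies in a trap $U$, with some tolerance $\delta$, on which class $1$ is the unique prediction. Let $O$ be the set of posteriors at sup-distance less than $\delta/2$ from $\eta$ whose unique Bayes class is $2$. For these posteriors, no orbit leaves $U$.

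**Item 3.** Lem. 12 gives $0<\rho<1$. As $\gamma\to0$, we have $\varphi\to1$ and $v\varphi'(v)\to0$ uniformly on $(0,1/2]$. Hence $h'\to1$ uniformly there, and $\rho\to1$.

As $\gamma\to\infty$, we have $\varphi(1/\gamma)\ge(1-1/\gamma)^\gamma\log\gamma\to\infty$. In particular, $1/\gamma<\tau_{\rm uc}$ eventually, and $\rho\le\Lambda(0,1/\gamma)\to0$ by (4). $\blacksquare$

### A.7 Proofs of Thm. 4 and Cor. 5: Convergence

The descent argument below is of concave-convex type (Yuille and Rangarajan, 2003). To exclude a continuum of limit points, we adapt an argument of Park and Pego (2023) to discrete time and to the boundary of the simplex.

*Proof of Thm. 4.* The sequence is constant from $t=1$ if $\alpha=1$ or if $q^1$ is one-hot. We exclude these cases, so that no $q^t$ with $t\ge1$ is one-hot. Put $c_i=\alpha\eta_i/(1-\alpha)$ and $\mu(q)=1/((1-\alpha)Z(q))$. The function $\mu$ is continuous on $\Delta^K$ and vanishes exactly at the vertices. With $\mu_t=\mu(q^{t+1})$, recursion (1) reads

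$$
\mu_t\,h(q^{t+1}_i)=q^t_i+c_i .\tag{10}
$$

*Step 1: descent.* The function $F(q)=\sum_i\int_0^{q_i}\log\frac{h(v)}{v+c_i}\,dv$ is continuous on $\Delta^K$. Since entries sum to one, for any $\mu>0$ and $q,q'\in\Delta^K$,

$$
F(q)-F(q')=\sum_i\int_{q_i'}^{q_i}\log\frac{\mu h(v)}{v+c_i}\,dv.\tag{11}
$$

Let $\xi^t_i=\sqrt{q^t_i+c_i}$. Take $\mu=\mu_t$, and use (10) and the monotonicity of $h$:

$$
F(q^t)-F(q^{t+1})\ge\sum_i\int_{q_i^{t+1}}^{q_i^t}\log\frac{q^t_i+c_i}{v+c_i}\,dv\ge\|\xi^t-\xi^{t+1}\|_2^2 .\tag{12}
$$

The last step uses $X-Y-Y\log(X/Y)\ge(\sqrt X-\sqrt Y)^2$.

Hence $F(q^t)$ decreases to some $F^*$, and the steps tend to zero. The set $\Omega$ of limit points is therefore compact and connected, consists of fixed points, and satisfies $F=F^*$ on $\Omega$. Suppose that $\Omega$ is not a single point.

*Step 2: a regular arc in $\Omega$.* The entries of a fixed point with $\mu(q)=\mu>0$ solve

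$$
\mu h(v)=v+c_i .\tag{13}
$$

By Lem. 10, this equation has at most three roots in $[0,1)$. So each value of $\mu$ carries finitely many fixed points, and $\mu(\Omega)$ is a nondegenerate interval.

A multiple root satisfies $\mu=1/h'(v)$ and $h(v)/h'(v)-v=c_i$. The derivative of $h/h'-v$ is $-hh''/(h')^2$, which has at most one zero in $(0,1)$. Thus only finitely many values of $\mu$ admit a multiple root.

Choose a nondegenerate compact interval in $\mu(\Omega)$ that avoids these values and $0$. Over this interval, the vectors of roots form finitely many continuous arcs $\bar q(\mu)$. The closed sets $\{\mu:\bar q(\mu)\in\Omega\}$ cover the interval, so one of them has an interior point $\mu^*$. Fix that arc and let $q^*=\bar q(\mu^*)$.

*Step 3: the orbit is captured.* Below, $C$ denotes constants independent of $t$. If $q^t$ is near $q^*$, then $q^{t+1}$ is near $q^*$, $\mu_t$ is near $\mu^*$, and $\bar q:=\bar q(\mu_t)$ lies in $\Omega$. We bound $e_t:=F(q^t)-F^*=F(q^t)-F(\bar q)$ term by term, using (11) with $\mu=\mu_t$.

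If $q^*_i>0$, the integrand is Lipschitz and vanishes at $\bar q_i$. The $i$-th term is then at most $C|q_i^t-\bar q_i|^2$. Since the root is simple,

$$
|q^t_i-\bar q_i|\le C|\mu_th(q^t_i)-q^t_i-c_i|=C\mu_t|h(q_i^t)-h(q_i^{t+1})|\le C|\xi^t_i-\xi^{t+1}_i| .
$$

If $q_i^*=0$, then $c_i=\bar q_i=0$, and $\mu^*\ne1$ because the root is simple. The integrand is bounded, so the $i$-th term is at most $Cq^t_i$. Moreover, $q^{t+1}_i=q_i^t\,\varphi(q^{t+1}_i)/\mu_t$, and the factor $\varphi(q^{t+1}_i)/\mu_t$ is bounded away from $1$. Hence $q^t_i\le C|\xi_i^t-\xi_i^{t+1}|^2$.

Together with (12), this gives $e_t\le C(e_t-e_{t+1})$ whenever $q^t$ is in a fixed neighborhood of $q^*$. While the orbit stays there, $e_t$ decays geometrically, and $\|\xi^t-\xi^{t+1}\|_2\le\sqrt{e_t}$. Starting at a time $s$, the orbit thus travels a distance at most $C\sqrt{e_s}$ up to its exit.

Since $q^*\in\Omega$, we can choose $s$ with both $\|q^s-q^*\|$ and $e_s$ arbitrarily small. The orbit then never exits and has finite length. So it converges, contradicting the assumption on $\Omega$. $\blacksquare$

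*Proof of Cor. 5.* The case $\alpha=1$ is immediate, so let $0<\alpha<1$. Let $q$ be the limit. It suffices to show that every top class of $q$ is a Bayes class. If $q$ is one-hot, then $\eta=q$ and we are done.

Otherwise, suppose that $i$ is a top class that is not a Bayes class, and let $j$ be a Bayes class. The function $f(v)=\mu(q)h(v)-v$ satisfies $f(q_j)=c_j>c_i=f(q_i)\ge f(0)$. So its maximum on $[0,q_i]$ is attained at an interior point $v$, where $\mu(q)=1/h'(v)$. Hence $c_j\le h(v)/h'(v)-v$. The right side is nonpositive for $v\ge\tau_{\rm oc}$ by (F1), so $c_j\le\kappa$. This contradicts the hypothesis. $\blacksquare$

### A.8 Proofs of Thm. 6 and Cor. 7: The limit without real labels

*Proof of Thm. 6.* The strict order of the entries is preserved, and (10) gives

$$
\frac{q^{t+1}_i}{q^{t+1}_j}=\frac{q^t_i}{q^t_j}\cdot\frac{\varphi(q^{t+1}_i)}{\varphi(q^{t+1}_j)}.\tag{14}
$$

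A vector is a fixed point exactly when $\varphi$ is constant on its positive entries. By Thm. 4 and (F1), the limit is either some $u_k$ or has exactly two positive values, $a<\tau_{\rm oc}$ and $b=\sigma(a)$. At a fixed point that is not one-hot, $Z(q)=1/\varphi(q_i)$ for $i\in I$. The form in Lem. 13 then becomes $H(x)=-\sum_{i\in I}g'(q_i)x_i^2$.

**Case 1: two positive values.** Suppose that two entries tend to $a$. The ratio of the larger to the smaller exceeds $1$ and eventually increases by (14), so it cannot tend to $1$. Hence $a$ occurs once, and the limit has the form $z_k$.

A fixed point of this form has $k\ge2$, because $a+b<1$, and it solves $a+k\sigma(a)=1$. By Lem. 11, a solution exists if and only if $(k+1)\tau_{\rm oc}<1<k\tau_{\rm uc}$, and it is unique. For $x=(1/k,\dots,1/k,-1)$, Lem. 11 also gives

$$
H(x)=|g'(b)|/k-g'(a)<0 .
$$

By Lem. 13, only a null set of teachers converges to one of the finitely many $z_k$.

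**Case 2: $u_k$ with $1/k\le\tau_{\rm oc}$.** Then $k\ge3$. For every $t$, the entry $a=q^t_k$ is below $1/k\le\tau_{\rm oc}$. By Lem. 11,

$$
a+(k-1)q^t_{k-1}\le1\le k\tau_{\rm oc}<a+(k-1)\sigma(a).
$$

Thus $a<q^t_{k-1}<\sigma(a)$, and so $\varphi(q^t_{k-1})>\varphi(q^t_k)$. By (14), the ratio $q^t_{k-1}/q^t_k>1$ increases. Hence this limit is impossible.

**Case 3: $u_k$ with $k<K$ and $1/k\ge\tau_{\rm uc}$.** Here $a=q^t_{k+1}\to0$ and $q^t_1\ge\tau_{\rm uc}-Ka$. For large $t$ and some constant $C$,

$$
\varphi(q^t_1)\le\varphi(\tau_{\rm uc}-Ka)\le1+Ca<\varphi(a),
$$

because $\varphi'(0^+)=\infty$. By (14), $q^t_{k+1}/q^t_1$ eventually increases and cannot tend to $0$. This limit is also impossible.

The remaining uniform limits are $u_k$ with $k\in\mathcal K^\gamma$, and $u_K$ when $K\le1/\tau_{\rm uc}$. If $K\le1/\tau_{\rm uc}$, no $z_k$ exists and no $k\le K$ lies in $\mathcal K^\gamma$, which proves Item 1.

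Finally, let $k\in\mathcal K^\gamma$ with $k\le K$. Then $g'(1/k)<0$ and $Z(u_k)=1/\varphi(1/k)<1$. By Lem. 13, $u_k$ attracts a neighborhood, which contains an open set of strictly ordered positive teachers. $\blacksquare$

*Proof of Cor. 7.* We may assume that $\eta_K=1$. For the recursion with $\alpha=0$, take a trap around $u_k$, with tolerance $\delta$, on which class $K$ is never a top class. Since $\|\alpha\eta+(1-\alpha)q'-q'\|_\infty\le\alpha$, this set stays invariant for all $\alpha\le\alpha_0:=\delta$. $\blacksquare$

### A.9 Proof of Thm. 8: Finitely many labels

Let $\zeta^t=\hat p^t-\alpha\eta-(1-\alpha)\hat q^t$. Given the past, $\mathbb E\|\zeta^t\|_2^2\le1/n$, and Hoeffding's inequality gives

$$
\Pr\big(\|\zeta^t\|_\infty>\delta/2\big)\le2Ke^{-n\delta^2/2}.\tag{15}
$$

**Item 1.** The right side of (8) gains the term $\zeta^t_i-\zeta^t_{y^*}\le\sqrt2\,\|\zeta^t\|_2$. Sum over $t<L$ and take expectations.

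**Item 2.** The chain stays in the trap $U$ as long as $\|\zeta^t\|_\infty\le\delta/2$. Apply (15) and a union bound, with $c=\delta^2/4$.

**Item 3.** Since $Z(u_k)\varphi(0)<1$, we can choose a trap $U$ around $u_k$ and $\theta\in(0,1)$ such that every $q\in U$ satisfies

$$
q_i>0\quad(i\le k),\qquad Z(q)\varphi(q_j)\le\theta\quad(j>k).
$$

The population orbit is in $U$ at some time $s$. By continuity of $T$, $\hat q^s\to q^s$ in probability. As in Item 2, the chain then stays in $U$ for $s\le t\le e^{cn}$ with probability tending to one.

Let $B_t$ be the event that the chain is in $U$ at all times from $s$ to $t$, and let $Y_t=\mathbf 1_{B_t}\sum_{j>k}\hat q^t_j$. On $B_{t+1}$, for $j>k$,

$$
\hat q^{t+1}_j=Z(\hat q^{t+1})\,\varphi(\hat q_j^{t+1})\,\hat p^t_j\le\theta\hat p^t_j .
$$

Therefore $\mathbb EY_{t+1}\le\theta\,\mathbb EY_t$. The probability that $B_t$ holds and round $t$ draws some label above $k$ is at most $n\,\mathbb EY_t\le n\theta^{t-s}$. This is at most $1/n$ for some $t=O(\log n)$. Once a round draws no such label, these classes have score zero forever. $\blacksquare$

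### A.10 Proof of Prop. 9: The modified loss

The loss $\tilde\psi$ is $C^1$, and $\tilde\varphi(v):=-v\tilde\psi'(v)=\varphi(\max\{v,\tau_{\rm oc}\})$ is nonincreasing. So $\tilde h=v/\tilde\varphi=-1/\tilde\psi'$ is strictly increasing, and $\tilde\psi$ is strictly convex.

The minimizer $q$ of $\sum_ip_i\tilde\psi(q_i)$ has the same support as $p$. The Lagrange conditions give $p=\tilde\Psi(q)$, where $\tilde\Psi$ is built from $\tilde h$ as $\Psi$ is built from $h$.

Since $\tilde\varphi(q_l)\ge\tilde\varphi(\max_yq_y)$ for all $l$, Case 2 of Appx. A.5 applies to every $q$ that is not one-hot. Thus Prop. 3 holds for $\tilde\Psi$ with $\rho$ replaced by $1$, and (8) holds for every $\alpha\in(0,1]$. Summing it gives the claim. $\blacksquare$
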